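# Mean and Variance of Belief Net Responses to Any Precision via Local Replication

Claude

*Autonomous unpublished manuscript*

## Abstract

When the parameters of a belief network have a Dirichlet posterior, the response to a conditional probability query is a ratio of two random polynomials. Hooper *et al.* (2009) approximated its mean and variance by doubling the network. For a fixed network and growing effective sample size $m$, they obtained error $O(m^{-3/2})$ for the mean and relative error $O(m^{-1})$ for the variance. We remove the need for a large sample. A deterministic algorithm computes both quantities to any relative error $\varepsilon$, for every $m$ and every query. When variable elimination produces tables of bounded size $D$, the running time is polynomial in the input length, the reciprocal of the smallest hyperparameter, and $\log(1/\varepsilon)$. The exponent is $O(D)$, and we prove that it cannot be reduced to $o(D)$ under the Exponential Time Hypothesis. For large $m$, the same algorithm attains any prescribed polynomial rate at a cost polynomial in $D$. An absolute-error version covers hybrid networks whose continuous variables are observed.

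## 1 INTRODUCTION

A naïve Bayes classifier shows what can go wrong with large-sample approximations. Let a binary class $H$ have $P(H=1)\sim\mathrm{Beta}(2m,4m)$. Each of $n$ binary features has success probability distributed as $\mathrm{Beta}(m,m)$ when $H=1$ and $\mathrm{Beta}(2m,2m)$ when $H=0$, all independently. Let $Q$ be the probability that $H=1$ given that every feature equals 1.

Substituting posterior means for the parameters gives the response $1/3$. However, the second feature density is the first reweighted by $\{\theta(1-\theta)\}^m$. It therefore has a larger value of $E\log\theta=\frac12E\log\{\theta(1-\theta)\}$ and a smaller value of $E\theta^2=\frac12-E\{\theta(1-\theta)\}$. By the law of large numbers, the true mean of $Q$ tends to 0 as $n\to\infty$. The doubled-network estimate $\hat q_2$ of Section 2.2 is governed by second moments and tends to 1, while its adjustment $\hat q_3$ tends to $-1/3$. This happens for every fixed $m$, in a network where ordinary inference is trivial.

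Van Allen *et al.* (2001, 2008) approximated query variances by the delta method. Hooper *et al.* (2009) introduced network doubling, and their Proposition 1 gives the rates that we improve here. Later methods for probabilistic circuits (Cerutti *et al.*, 2022) and loopy propagation (Hougen *et al.*, 2022) again use first-order expansions. Higher-order expansions of posterior moments are classical for a fixed model (Tierney and Kadane, 1986), but their accuracy is still tied to the sample size. Simulation works at any sample size, but in general needs order $\varepsilon^{-2}$ draws for absolute error $\varepsilon$.

Exact answers are known in special cases. Hooper (2008) identified queries with an exact beta distribution. Nakamura *et al.* (2026) computed the variance of a *marginal* probability in polynomial time for networks of constant treewidth. A marginal is a polynomial in the parameters, whereas a conditional query has a random denominator. We know of no earlier method for conditional queries whose time is polynomial in both the network size and the number of correct digits, even on binary trees.

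Our method rests on one observation. Whatever the parameters elsewhere in the network may be, the response is a ratio of affine functions of any one table formed during variable elimination, and the denominator has nonnegative coefficients. On a cell in which each table entry varies by at most 25%, such a ratio is approximated by polynomials of degree $k$ with relative error exponentially small in $k$. It is therefore enough to retain the moments up to degree $k$ within each cell. Moments of degree $k$ are what a network with $k$ replicates computes, so we call the method *local replication*.

Preserving moments cell by cell while discarding support points is the recombination technique of Litterer and Lyons (2012), applied to filtering by Lee and Lyons (2015). Feng *et al.* (2024) repeatedly sparsify the law of a likelihood ratio to approximate total variation distance in time polynomial in $1/\varepsilon$. What we add is an error bound that is uniform over the rest of a belief net, the resulting polynomial dependence on $\log(1/\varepsilon)$, and a matching lower bound.

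Section 2 fixes notation and recalls two numerical tools. Section 3 describes the algorithm, and Section 4 derives its accuracy; the main result is Theorem 1. Hybrid networks are treated in Section 5, and the lower bound is proved in Section 6. Section 7 concludes.

## 2 BACKGROUND

### 2.1 NETWORK, POSTERIOR, AND QUERY

Until Section 5, the network has $n$ discrete variables, each with at least two values. The rows $\boldsymbol\theta_{B|\boldsymbol a}$ of its conditional probability tables (CPtables) are independent Dirichlet vectors with positive rational hyperparameters $\alpha_{b|\boldsymbol a}$. The smallest hyperparameter is $\alpha_*$; under a uniform prior, $\alpha_*\ge1$. Expectations refer to this posterior unless stated otherwise.

For disjoint sets of hypothesis and evidence variables, put
$$N=P(\boldsymbol H=\boldsymbol h,\boldsymbol E=\boldsymbol e\mid\boldsymbol\Theta),\qquad R=P(\boldsymbol E=\boldsymbol e\mid\boldsymbol\Theta),\qquad Q=N/R.$$
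Our targets are $\mu_q=E(Q)$ and $\sigma_{qq}=\mathrm{Var}(Q)$. Both $N$ and $R$ are sums of products containing exactly one entry from each CPtable (see Darwiche, 2003).

An elimination order is part of the input. Let $D$ be the largest number of entries in a CPtable or in a table formed when variable elimination (VE) computes $R$. For networks with bounded treewidth and bounded domains, a suitable order makes $D$ bounded. Let $K\le nD$ be the total number of CPtable entries, and let $L$ be the input length in bits.

### 2.2 EARLIER APPROXIMATIONS

The plug-in response is $\hat q_1=E(N)/E(R)$. Running VE on the doubled network gives $E(N^2)$, $E(NR)$, and $E(R^2)$ exactly. Put
$$\Delta=E(N^2)E(R^2)-\{E(NR)\}^2. \tag{1}$$
Hooper *et al.* (2009) study $\hat q_2=E(NR)/E(R^2)$ and $\hat v_2=\Delta/\{E(R^2)\}^2$, together with adjustments such as $\hat q_3=2\hat q_1-\hat q_2$. Their rates assume
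$$\alpha_{b|\boldsymbol a}=m\,\alpha^0_{b|\boldsymbol a},\qquad m\to\infty, \tag{2}$$
with the network, the query, and $\alpha^0$ fixed. Table 1 compares those rates with ours.

**Table 1:** Guarantees. The first three rows assume (2) and count arithmetic operations; the third also needs a set-up time polynomial in $\log m$ per CPtable entry. The last row holds for every posterior and counts bit operations.

| Method | Error in mean | Relative error in variance | Cost |
|---|---|---|---|
| Plug-in and delta | $O(m^{-1})$ | $O(m^{-1})$ | $O(nD)$ |
| Adjusted doubling | $O(m^{-3/2})$ | $O(m^{-1})$ | $O(nD^2)$ |
| Theorem 2, any $c$ | $o(m^{-c})$ | $o(m^{-c})$ | $nD^{O(c)}$ |
| Theorem 1, any $\varepsilon$ | $\varepsilon\mu_q$ | $\varepsilon$ | $\{L+1/\alpha_*+\log(1/\varepsilon)\}^{O(D)}$ |

### 2.3 TWO NUMERICAL TOOLS

*Carathéodory reduction.* Given a rational matrix $M$ and a rational vector $w\ge0$, there is a vector $w'\ge0$ with $Mw'=Mw$ that is supported on linearly independent columns. One finds it by moving along a null vector of the columns in use until a weight vanishes, and repeating (Litterer and Lyons, 2012, Section 2). This takes polynomial time, and the number of arithmetic operations is polynomial in the dimensions of $M$. By Cramer's rule, $w'=Aw$ for a rational matrix $A$ whose bit length is polynomial in that of $M$ alone.

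*Gauss quadrature.* Let $F$ be analytic, with $|F|\le B$, within distance $y$ of a real interval of length at most $2T$, where $y\le T$. The $J$-point Gauss–Legendre rule ($J\ge2$) has positive weights and integrates $F$ over the interval with error at most
$$9B\,(T^2/y)\,e^{-Jy/T}. \tag{3}$$
Indeed, Trefethen (2013, Theorem 19.3) gives the bound $\frac{64}{15}B\varrho^{2-2J}/(\varrho^2-1)$ on $[-1,1]$ when $F$ is analytic and bounded by $B$ in the Bernstein ellipse with parameter $\varrho$. Rescale and take $\varrho=1+y/T$. The points and weights come from roots of Legendre polynomials, and can be computed in time polynomial in $J$ and the number of bits required.

## 3 LOCAL REPLICATION

### 3.1 THE ELIMINATION TREE

Write $\theta_{b|\boldsymbol a}=G_{b|\boldsymbol a}/\sum_{b'}G_{b'|\boldsymbol a}$ with independent $G_{b|\boldsymbol a}\sim\mathrm{Gamma}(\alpha_{b|\boldsymbol a},1)$. We arrange the calculation of $(R,N)$ as a binary tree whose $K$ leaves are these gamma variables.

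- The variables of a row are gathered one at a time. A completed row is divided by its sum.
- The rows of a CPtable are gathered one at a time. A completed CPtable is restricted to $\boldsymbol E=\boldsymbol e$ and paired with a copy in which entries inconsistent with $\boldsymbol H=\boldsymbol h$ are set to zero.
- VE is applied to both members of these pairs, multiplying two tables at a time and summing out variables in the given order.

Operations with a single input are absorbed into the node that produced that input. There are $2K-1$ nodes. Each carries a vector $\boldsymbol x$ with at most $2D$ coordinates, determined by the leaves below it, and the root carries $(R,N)$. We delete coordinates that vanish identically, so the remaining ones are positive. Let $\boldsymbol x^0$ be the value of $\boldsymbol x$ when every leaf equals its hyperparameter.

**Lemma 1.** Consider any node.

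(i) Fix positive values for all leaves not below the node. Then $Q=u(\boldsymbol x)/\ell(\boldsymbol x)$, where $u$ and $\ell$ are affine. The coefficients of $\ell$, including its constant term, are nonnegative and not all zero.

(ii) If every leaf below the node satisfies $|\log(G/\alpha)|\le T$, then $|\log(x_i/x_i^0)|\le2nT$ for all $i$.

*Proof.* Each table enters VE once. So if $\boldsymbol x$ is a pair of tables, then $N$ and $R$ are linear in $\boldsymbol x$ with nonnegative coefficients. If $\boldsymbol x$ consists of completed rows of one CPtable, they are affine in $\boldsymbol x$ with nonnegative coefficients. If $\boldsymbol x$ is part of a row, then
$$R=c_0+\sum_bc_b\theta_{b|\boldsymbol a}=\frac{\sum_b(c_0+c_b)G_{b|\boldsymbol a}}{\sum_bG_{b|\boldsymbol a}},\qquad c_0,c_b\ge0.$$
The same form holds for $N$, and the row sum cancels in $N/R$. This proves (i).

For (ii), each $\theta_{b|\boldsymbol a}$ is within a factor $e^{2T}$ of its reference value, and each table entry is a sum of products of at most $n$ such parameters. ∎

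### 3.2 RULES FOR THE LEAVES

Call a function *admissible* if it has the form
$$f(g)=\left(\frac{u_0+u_1g}{\ell_0+\ell_1g}\right)^j,\qquad j\in\{1,2\},\quad 0\le u_i\le\ell_i,\quad \ell_0+\ell_1>0.$$
Lemma 1 and the bounds $0\le Q\le1$ show that $Q$ and $Q^2$ are admissible functions of any one leaf. For real $t$ and $|y|\le1$, rotating by $e^{-iy/2}$ and taking real parts gives
$$|\ell_0+\ell_1e^{t+iy}|\ge\cos(y/2)\,(\ell_0+\ell_1e^t).$$
Hence
$$f(e^z)\text{ is analytic and }|f(e^z)|\le2\quad\text{for }|\operatorname{Im}z|\le1. \tag{4}$$

An *$\eta$-rule* for a positive random variable is a probability law on finitely many positive rationals, with rational weights, that reproduces the expectation of every admissible function to within $\eta$.

**Lemma 2.** Let $G\sim\mathrm{Gamma}(\alpha,1)$ with $\alpha$ rational, and let $\eta=2^{-\lambda}$ for an integer $\lambda\ge1$. Put $s=(\lambda+6)/\alpha$ and $T_0=s+\sqrt{2s}$. There is an $\eta$-rule for $G$ whose atoms satisfy $|\log(g/\alpha)|\le2T_0$. It can be computed in time polynomial in $\lambda$, $1/\alpha$, and the bit length of $\alpha$.

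*Proof.* Let $\psi(t)=e^t-1-t$. The density of $t=\log(G/\alpha)$ is $p(t)=e^{-\alpha\psi(t)}/C_\alpha$. Since $\psi(t)\le t^2/2$ for $t\le0$, we have $C_\alpha\ge\alpha^{-1/2}$.

Put $\mathcal I=[-T_0,\log(1+T_0)]$. The inequalities $e^{-v-v^2/2}\ge1-v$ and $e^v\ge1+v+v^2/2$, with $v=\sqrt{2s}$, show that $\psi\ge s$ at both endpoints. The Chernoff bound for either tail beyond $t$ is $e^{-\alpha\psi(t)}$. Thus $\mathcal I$ omits probability at most $2e^{-\lambda-6}\le\eta/32$.

For $|y|\le y_0:=(1+\alpha)^{-1/2}$,
$$|e^{-\alpha\psi(t+iy)}|=e^{\alpha(1+t-e^t\cos y)}\le(\cos y)^{-\alpha}\le e^{\alpha y^2}\le e.$$
By (4), $f(\alpha e^z)p(z)$ is bounded by $2e/y_0$ in this strip. By (3), Gauss quadrature on $\mathcal I$ has error at most $18e\,(T_0/y_0)^2e^{-Jy_0/T_0}$. Since $T_0/y_0=O(\lambda+\lambda/\alpha)$, some $J=O\{(\lambda+\lambda/\alpha)^2\}$ makes this at most $\eta/32$.

We now have points $t_i$ and positive weights that integrate every admissible function to within $\eta/16$. The constant 1 is admissible and $0\le f\le1$, so after normalizing the weights the error is at most $\eta/8$. Normalizing also removes the need to know $C_\alpha$.

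By (4) and Cauchy's estimate, $f(\alpha e^t)$ has Lipschitz constant at most 2 in $t$. Move each $t_i$ by at most $\min(T_0,\eta/8)$ to make $\alpha e^{t_i}$ rational. Round the weights to a rational probability vector at $\ell_1$ distance at most $\eta/4$. The total error stays below $\eta$, and polynomially many bits suffice throughout. ∎

From now on, $T$ denotes the value of $2T_0$ at $\alpha=\alpha_*$. This bound serves for all leaves.

### 3.3 REDUCTION WITHIN CELLS

At a given node, each integer vector $(j_i)$ defines a *cell*
$$(5/4)^{2j_i-1}\le x_i/x_i^0<(5/4)^{2j_i+1}\quad\text{for all }i,$$
with center $z_i=(5/4)^{2j_i}x_i^0$. Fix an integer $k\ge2$. To *reduce* a finitely supported law for the leaves below the node, apply Carathéodory reduction separately in each occupied cell. The columns of $M$ correspond to the atoms in the cell. Its rows correspond to the monomials in $\boldsymbol x$ of degree at most $k$, including the constant. The result is a probability law on a subset of the old atoms, with the same moments up to degree $k$ in each cell.

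The algorithm has parameters $k$ and $\lambda$ and works upward through the tree.

1. At a leaf, construct the rule of Lemma 2 and reduce it.
2. At an internal node, form the product of its children's laws and reduce it.
3. Return the mean $\hat q$ and the variance $\hat v$ of $N/R$ under the law at the root.

Only the weight and the value of $\boldsymbol x$ need be stored for each atom. Once the leaf rules have been constructed, all arithmetic is exact.

By Lemma 1(ii), each $j_i$ takes at most $9nT+2$ values. A reduced law therefore has at most
$$(9nT+2)^{2D}\binom{2D+k}{k} \tag{5}$$
atoms. If $e^{2nT}<5/4$, then only the cell centered at $\boldsymbol x^0$ is occupied, and the first factor can be dropped. In all cases, an atom and the center of its cell satisfy
$$|x_i/z_i-1|\le\rho:=\min\{1/4,\ e^{2nT}-1\}. \tag{6}$$

## 4 ACCURACY

We first bound the effect of one reduction. The bound is multiplicative, which lets us treat the variance without subtracting two nearly equal moments.

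**Lemma 3.** Suppose $\delta:=2k\rho^{k-1}\le1/2$. Let $\varphi$ be a polynomial of degree at most two that is nonnegative on $[0,1]$. For any fixed positive values of the leaves not below a node, reducing the law at that node changes $E\varphi(Q)$ by a factor between $e^{-3\delta}$ and $e^{3\delta}$.

*Proof.* Take $u$ and $\ell$ from Lemma 1, and consider a cell with center $\boldsymbol z$. The ratio $\ell(\boldsymbol x)/\ell(\boldsymbol z)$ is a convex combination of 1 and the ratios $x_i/z_i$. By (6), $y:=1-\ell(\boldsymbol x)/\ell(\boldsymbol z)$ satisfies $|y|\le\rho$ at every atom in the cell. Define
$$P(\boldsymbol x)=\frac{\ell(\boldsymbol x)^2\,\varphi\{u(\boldsymbol x)/\ell(\boldsymbol x)\}}{\ell(\boldsymbol z)^2}\sum_{j=0}^{k-2}(j+1)y^j.$$
The first factor is a polynomial of degree at most two, so $P$ has degree at most $k$. Since
$$(1-y)^2\sum_{j=0}^{k-2}(j+1)y^j=1-ky^{k-1}+(k-1)y^k,$$
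we have $(1-\delta)\varphi(Q)\le P(\boldsymbol x)\le(1+\delta)\varphi(Q)$ at every atom in the cell. Reduction preserves the integral of $P$ over the cell. Summing over cells shows that the old and new expectations are within a factor $(1+\delta)/(1-\delta)\le e^{3\delta}$ of each other. ∎

Next we combine the errors. Let $\tilde\mu$ and $\tilde\sigma$ be the mean and variance of $Q$ when the leaves independently follow their unreduced $\eta$-rules. Replace the gamma laws by these rules one at a time, conditioning on the other leaves. Each replacement changes $E(Q)$ and $E(Q^2)$ by at most $\eta$, so
$$|\tilde\mu-\mu_q|\le K\eta,\qquad|\tilde\sigma-\sigma_{qq}|\le3K\eta. \tag{7}$$

Starting from these rules, the algorithm always holds laws for subtrees that partition the leaves. Their product is a joint law for all the leaves. Forming the product of two children leaves this joint law unchanged. A reduction alters one factor, and Lemma 3 applies after conditioning on the others.

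Put $\epsilon_k=12Kk\rho^{k-1}$ and suppose $\epsilon_k\le1$, which implies $\delta\le1/2$. There are fewer than $2K$ reductions, so together they change $E\varphi(Q)$ by a factor between $e^{-\epsilon_k}$ and $e^{\epsilon_k}$. First take $\varphi(Q)=Q$. Then take $\varphi(Q)=(Q-a)^2$ and minimize over $a$, noting that the laws do not depend on $a$. We obtain
$$e^{-\epsilon_k}\tilde\mu\le\hat q\le e^{\epsilon_k}\tilde\mu,\qquad e^{-\epsilon_k}\tilde\sigma\le\hat v\le e^{\epsilon_k}\tilde\sigma.$$
With (7) and $e^{\epsilon_k}-1\le2\epsilon_k$, this gives the finite-sample bounds
$$|\hat q-\mu_q|\le2\epsilon_k\mu_q+3K\eta,\qquad|\hat v-\sigma_{qq}|\le2\epsilon_k\sigma_{qq}+9K\eta. \tag{8}$$

To make the terms in $\eta$ relative, we need lower bounds on the targets. The doubled network supplies them. Since $R\le1$, we have $\mu_q\ge E(N)>0$ and, with $\Delta$ from (1),
$$\sigma_{qq}\ge E\{(N-\mu_qR)^2\}\ge\min_aE\{(N-aR)^2\}=\frac{\Delta}{E(R^2)}\ge\Delta.$$
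If $\Delta=0$, then $Q$ is almost surely constant. By continuity it is constant on all positive parameter values, so $\hat v=\sigma_{qq}=0$. Define $\omega=E(N)$ in that case, and $\omega=\min\{E(N),\Delta\}$ otherwise.

Let $W$ be the product of the denominators of all the within-row moments $E(\theta_{b|\boldsymbol a})$ and $E(\theta_{b|\boldsymbol a}\theta_{b'|\boldsymbol a})$. Its bit length is polynomial in $L$. Each of $E(N)$, $E(N^2)$, $E(NR)$, and $E(R^2)$ is a sum of products containing at most one such moment per row, and is thus an integer multiple of $1/W$. Hence $\omega\ge W^{-2}$, and
$$\log(1/\omega)\le L^{O(1)}. \tag{9}$$

These estimates yield our main result.

**Theorem 1.** Given a discrete network with independent Dirichlet rows, an elimination order, a query, and $\varepsilon\in(0,1)$, local replication deterministically computes rationals $\hat q$ and $\hat v$ with
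$$|\hat q-\mu_q|\le\varepsilon\mu_q,\qquad|\hat v-\sigma_{qq}|\le\varepsilon\sigma_{qq},$$
using $\{L+1/\alpha_*+\log(1/\varepsilon)\}^{O(D)}$ bit operations. The constant in the exponent is absolute.

*Proof.* Choose the least $k\ge2$ with $48Kk\,4^{1-k}\le\varepsilon$ and the least $\lambda$ with $18K\,2^{-\lambda}\le\varepsilon\omega$. The error bounds follow from (8).

Put $S=L+1/\alpha_*+\log(1/\varepsilon)$. By (9), the quantities $k$, $\lambda$, and $T$ are $S^{O(1)}$, as is the time needed for the leaf rules. By (5) and $\binom{2D+k}{k}\le(k+1)^{2D}$, every law has $S^{O(D)}$ atoms, both before and after reduction.

It remains to bound the lengths of the numbers. Every atom comes from an assignment of rule points to leaves. Its coordinates are leaf values, or sums of at most $2^L$ products with at most one factor from each normalized row. They therefore have length $S^{O(1)}$, and each matrix $M$ has length $S^{O(D)}$.

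By Section 2.3, a reduction multiplies the common denominator of the weights by an integer of length $S^{O(D)}$, whatever the incoming weights are. Forming a product law multiplies the denominators of the two children. These lengths add over the $2K-1$ nodes, so all weights have length $S^{O(D)}$. ∎

In particular, under (2) the choice $\varepsilon=e^{-m}$ gives exponentially small errors in time polynomial in $m$. If only a polynomial rate is wanted, the cost has the same form as that of network doubling.

**Theorem 2.** Assume (2), with $m$ an integer, and fix an integer $c\ge1$. Local replication with $k=2c+2$ and a suitable $\lambda=O(\log m)$ satisfies
$$|\hat q-\mu_q|\le o(m^{-c})\,\mu_q,\qquad|\hat v-\sigma_{qq}|\le o(m^{-c})\,\sigma_{qq}.$$
For all large $m$, each leaf takes time polynomial in $\log m$, and the rest of the algorithm takes $nD^{O(c)}$ arithmetic operations.

*Proof.* Under (2), $E(N)$ is constant and $\Delta$ is a rational function of $m$. This function vanishes identically if $Q$ is constant, and is positive for every $m$ otherwise. Hence $\log(1/\omega)=O(\log m)$, and the least $\lambda$ with $2^{-\lambda}\le\omega m^{-c-1}$ is $O(\log m)$.

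It follows that $T$ and $\rho$ are $O\{(m^{-1}\log m)^{1/2}\}$. Thus $\epsilon_k=O\{(m^{-1}\log m)^{c+1/2}\}$, and (8) gives the error bounds. For large $m$ only one cell is occupied at each node, so every reduced law has at most $\binom{2D+k}{k}\le(2D+1)^k$ atoms. Each of the fewer than $nD$ internal nodes then takes $D^{O(c)}$ operations. ∎

## 5 HYBRID NETWORKS

The rates of Hooper *et al.* (2009) are restricted to discrete networks. We now allow continuous variables, provided they are all evidence variables and have no discrete children. The model is theirs. Given discrete parents $\boldsymbol a$ and continuous parents $\boldsymbol x$, a continuous variable $Y$ is normal with mean $(1,\boldsymbol x^T)\boldsymbol\beta_{\boldsymbol a}$ and variance $\sigma_{\boldsymbol a}^2$. Each pair $(\boldsymbol\beta_{\boldsymbol a},\sigma_{\boldsymbol a})$ is independent of all other parameters. Omitting subscripts,
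$$\sigma^{-2}\sim\chi^2_\nu/(\nu\tau^2),\qquad(\boldsymbol\beta\mid\sigma)\sim\mathrm{Normal}\{\boldsymbol\mu,\sigma^2(\nu\boldsymbol\Psi)^{-1}\}.$$
All hyperparameters and observed values are rational.

The observation $Y=y$ contributes a table of independent density values $W_{\boldsymbol a}$, which we count as a CPtable in defining $D$ and $K$. (If $Y$ has no discrete parent, its density cancels from $Q$.) Put
$$\xi=\{y-(1,\boldsymbol x^T)\boldsymbol\mu\}/\tau,\qquad\zeta^2=(1,\boldsymbol x^T)(\nu\boldsymbol\Psi)^{-1}(1,\boldsymbol x^T)^T.$$
Then
$$W_{\boldsymbol a}=(2\pi\tau^2)^{-1/2}e^{g(t,Z)},\qquad g(t,Z)=\tfrac12t-\tfrac12(\xi e^{t/2}-\zeta Z)^2.$$
Here $t=\log(\tau^2/\sigma^2)$ has the density in Lemma 2 with $\alpha=\nu/2$, and $Z$ is an independent standard normal variable. Let $C_*\ge1$ bound $1/\alpha_*$ and all the values of $1/\nu$, $|\xi|$, and $|\zeta|$.

**Theorem 3.** For such a hybrid network, $\mu_q$ and $\sigma_{qq}$ can be computed deterministically to absolute error $\varepsilon$ in time $\{L+C_*+\log(1/\varepsilon)\}^{O(D)}$.

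*Proof.* Make each $W_{\boldsymbol a}$ a leaf, and gather these leaves into a table without normalizing. Lemma 1(i) still holds, so we need only an $\eta$-rule for $W_{\boldsymbol a}$ with a controlled range.

Restrict $(t,Z)$ to $\mathcal I\times[-\lambda-6,\lambda+6]$, which omits probability at most $\eta/16$. Within complex distance 1 of these intervals, $|t|\le T_0+1$ and $|e^t|\le e(1+T_0)$. So $g$ and its first partial derivatives are bounded there by some $\Pi\ge1$ that is polynomial in $\lambda$ and $C_*$.

If one argument lies in its interval and the other is within distance $1/\Pi$ of its interval, then $|\operatorname{Im}g|\le1$. By (4), every admissible $f(W_{\boldsymbol a})$ is then analytic in that other argument and bounded by 2. Apply (3) first in $t$, with distance $\min(y_0,1/\Pi)$ and the density bound from Lemma 2. Then apply it in $Z$, with distance $1/\Pi$, within which the normal density has modulus at most 1. In each case the ratio of interval length to distance is polynomial in $\lambda$ and $C_*$, so polynomially many points make the combined quadrature error at most $\eta/16$.

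Normalizing and rounding as in Lemma 2 gives an $\eta$-rule whose atoms are within a factor $e^{2\Pi+2}$ of one another. Use one atom as the leaf's reference value, and enlarge $T$ to at least $2\Pi+2$. Lemma 1(ii), the count (5), and the bounds (8) now hold as before. Since $\mu_q,\sigma_{qq}\le1$, the proof of Theorem 1 with $\omega$ replaced by 1 gives the result. ∎

## 6 COMPUTATIONAL ISSUES

The cost of doubling is polynomial in $D$, whereas Theorem 1 has $D$ in the exponent. We show that high precision requires this. The Exponential Time Hypothesis (ETH) asserts that 3-SAT needs time exponential in the number of variables. Under ETH, no algorithm decides whether a graph on $V$ vertices has a clique of size $\kappa$ in time $f(\kappa)V^{o(\kappa)}$, for any computable $f$ (Chen *et al.*, 2006).

**Theorem 4.** Under ETH, no deterministic algorithm computes $\mu_q$ to absolute error $\varepsilon$ in time $f(D)\{L+\log(1/\varepsilon)\}^{o(D)}$, for any computable $f$. Unless P = NP, none does so in time polynomial in $L$, $D$, and $\log(1/\varepsilon)$. Both statements hold even when all variables are binary and all hyperparameters are positive integers written in unary.

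*Proof.* Take a graph with vertices $1,\dots,V$ and at least one edge, and let $2\le\kappa\le V$. By adding vertices adjacent to all others, we may assume that $\kappa$ is a power of two.

*Encoding cliques.* For each pair $i<j$ in $\{1,\dots,\kappa\}$, create a block of binary root variables, one for each orientation of each edge. Let $\boldsymbol X$ comprise all these variables. An assignment $\boldsymbol X=\boldsymbol z$ selects in each block the last oriented edge whose bit is 1, or the first edge if no bit is 1. Write $(v_{ij},v_{ji})$ for the selected edge. A $\kappa$-clique exists exactly when some $\boldsymbol z$ makes $v_{ij}$ independent of $j$ for every $i$.

*A network with fixed probabilities.* Add a root $I$, uniform on $\{1,\dots,\kappa\}$, and a chain of registers that reads $\boldsymbol X$ block by block. The parents of a register are $I$, the current bit, and the preceding register. A register holds three work bits and three stored bits $B_1,B_2,B_3$, all initially zero. Its contents are copied forward, except in blocks whose pair contains $I$, where two updates occur.

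- At the first position, and at each position whose bit is 1, the work bits are redrawn independently. Each equals 1 with probability $v/V$, where $v$ is the endpoint that the current edge assigns to $I$.
- At the end of the $c$-th such block, the first two work bits overwrite $(B_1,B_2)$ with probability $1/c$. Independently, the third overwrites $B_3$ with probability $1/c$.

The second update is reservoir sampling. In the last register, $(B_1,B_2)$ comes from a block $\{I,J\}$ and $B_3$ from a block $\{I,J'\}$, where, given $I$, the indices $J$ and $J'$ are independent and uniform among those different from $I$.

Finally, add a binary root $H$ and a binary child $F$ of $H$ and the last register. The probability of $F=1$ is 1 when $H=1$, and $(1+B_1B_2-B_1B_3)/2$ when $H=0$. Then
$$p(\boldsymbol z):=P(F=0\mid H=0,\boldsymbol X=\boldsymbol z)=\frac12-\frac{E(v_{IJ}-v_{IJ'})^2}{4V^2}.$$
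Put $\gamma=1/(2V^2\kappa^3)$. If there is a $\kappa$-clique, then $p(\boldsymbol z)=1/2$ for some $\boldsymbol z$. Otherwise $p(\boldsymbol z)\le1/2-\gamma$ for all $\boldsymbol z$.

Eliminating along the chain gives $\kappa\le D\le2^{13}\kappa$. Splitting $I$ and the registers into bits by the chain rule preserves these bounds. The number $n$ of binary variables is polynomial in $V$.

*The posterior.* Give the bits of $\boldsymbol X$ independent uniform success probabilities $\boldsymbol\theta$, and write $p(\boldsymbol\theta)=E\{p(\boldsymbol X)\mid\boldsymbol\theta\}$. Let $t=P(H=0)\sim\mathrm{Beta}(a,1)$ for a positive integer $a$. Replace every other row $(\pi,1-\pi)$ by a Dirichlet row with hyperparameters $1+\lfloor M\pi\rfloor$ and $1+\lfloor M(1-\pi)\rfloor$, where the integer $M$ is chosen below. The mean of such a row is within $1/M$ of the fixed value it replaces.

Put $U_h=P(F=1\mid H=h,\boldsymbol\Theta)$ and $Z=1-U_0/U_1<1$. Then $Z$ is independent of $t$, its law does not involve $a$, and
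$$Q=P(H=1\mid F=1,\boldsymbol\Theta)=\frac{1-t}{1-tZ}.$$
Denote the mean of this query by $\mu^{(a)}$.

Let $\mathcal G$ be the event that every replaced row is within $\gamma/(16n)$ of its fixed value. On $\mathcal G$, coupling the two networks one variable at a time gives $|U_1-1|\le\gamma/16$ and $|U_0-1+p(\boldsymbol\theta)|\le\gamma/16$. Hence
$$|Z-p(\boldsymbol\theta)|\le\gamma/4\quad\text{on }\mathcal G. \tag{10}$$
A $\mathrm{Beta}(\alpha,\beta)$ variable deviates from its mean by more than $x$ with probability at most $2e^{-2(\alpha+\beta+1)x^2}$ (Marchal and Arbel, 2017). So for $M\ge32n/\gamma$,
$$P(\mathcal G^c)\le2nD\exp\{-2M\gamma^2/(32n)^2\}. \tag{11}$$

*Amplifying the gap.* For an even integer $s\ge2$, Leibniz's rule gives
$$\frac1{s!}\frac{d^s}{dt^s}\{t^s(1-t)^{s+1}\}=\sum_{i=0}^s\binom si\binom{s+1}i(-t)^i(1-t)^{s+1-i}=(1-t)\sum_{a=1}^{s+1}c_at^{a-1},$$
for integers $c_a$ with $\sum_a|c_a|\le2^{3s+1}$. Divide by $1-tZ$ and integrate by parts $s$ times, a device familiar from Beukers (1979). The boundary terms vanish, and taking expectations yields
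$$\sum_{a=1}^{s+1}\frac{c_a}{a}\mu^{(a)}=E\,\Phi(Z),\qquad\Phi(x):=x^s\int_0^1\frac{t^s(1-t)^{s+1}}{(1-tx)^{s+1}}\,dt. \tag{12}$$
We have $0\le\Phi(x)\le1$ for all $x<1$: use $1-t\le1-tx$ when $x\ge0$, and $t|x|\le1-tx$ when $x<0$. Also $\Phi(x)\le\Phi(|x|)$ for $|x|<1$, and $\Phi(x)/x^s$ increases on $(0,1)$.

Put $x_0=1/2-3\gamma/4$ and $x_1=1/2-\gamma/2$. Then $x_1/x_0\ge1+\gamma/2$ and
$$\Phi(x_0)\ge4^{-s}\int_0^1t^s(1-t)^{s+1}\,dt\ge2^{-O(s)}.$$
Choose $s$ so that $(1+\gamma/2)^s\{\gamma/(4n)\}^n\ge8$. Then use (11) to choose $M$ so that $P(\mathcal G^c)\le\min\{1/2,\Phi(x_0)\}$. Both $s$ and $M$ can be taken polynomial in $V$, with degrees independent of $\kappa$.

If there is no $\kappa$-clique, then (10) gives $|Z|\le x_0$ on $\mathcal G$. Hence $E\Phi(Z)\le2\Phi(x_0)$.

If there is a $\kappa$-clique, take $\boldsymbol z$ with $p(\boldsymbol z)=1/2$. Independently of $\mathcal G$, every coordinate of $\boldsymbol\theta$ is within $\gamma/(4n)$ of the corresponding coordinate of $\boldsymbol z$ with probability at least $\{\gamma/(4n)\}^n$. In that event $p(\boldsymbol\theta)\ge1/2-\gamma/4$, so $Z\ge x_1$ on $\mathcal G$. Hence
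$$E\Phi(Z)\ge\tfrac12\{\gamma/(4n)\}^n(x_1/x_0)^s\,\Phi(x_0)\ge4\Phi(x_0).$$

The power series of $\Phi$ has explicit rational coefficients in $[0,1]$, and $x_0<1/2$, so $\Phi(x_0)$ can be found to within one percent in polynomial time. By (12), the two cases are distinguished by computing $s+1$ query means to absolute error $2^{-O(s)}$. For each of them, $D=\Theta(\kappa)$ and $L+\log(1/\varepsilon)=V^{O(1)}$. The two claims now follow from the result of Chen *et al.* and the NP-hardness of the clique problem. ∎

These instances have $\alpha_*\ge1$, and relative error $\varepsilon$ in $\mu_q$ implies absolute error at most $\varepsilon$. Under ETH, the exponent in Theorem 1 is therefore optimal up to a constant factor.

## 7 CONCLUSION

This paper has established the following.

- The posterior mean and variance of any query in a discrete network can be computed to any relative precision, at any sample size. For bounded $D$ and $1/\alpha_*$, the time is polynomial in the input length and the number of digits.
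- In the large-sample setting of Hooper *et al.* (2009), the rates $m^{-3/2}$ and $m^{-1}$ can both be replaced by any power of $1/m$, at a cost polynomial in $D$.
- A corresponding absolute-error guarantee holds for hybrid networks with observed continuous variables.
- The exponent $O(D)$ is optimal under ETH.

The results are theoretical. We have not implemented the method or optimized its constants, and the count (5) grows quickly with $D$. The delta method and doubling remain attractive for wide networks with ample data. Local replication is suited to narrow networks with many variables or few observations, such as the example in Section 1. We leave open whether the dependence on $1/\alpha_*$ can be made logarithmic, and whether unobserved continuous variables can be accommodated.
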